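\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}{Observation}

\DeclareMathOperator{\sw}{SW}
\DeclareMathOperator{\nv}{NV}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\poa}{PoA}

\title{Variety-seeking swap games with coalitions on regular graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the variety-seeking swap game of Li, Narayanan, Opatrny and Xu, an agent's utility is the number of other types among its neighbors. With $t$ types of equal size, the price of anarchy for neighborhood variety is asymptotically $t$, even on regular graphs. We show how far this factor can be reduced by letting up to $r$ agents exchange locations at once, provided that all of them gain.

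Consider types of equal size on regular graphs of degree at least $t$. For every fixed $r$, we determine the price of anarchy up to a constant factor in terms of the maximum number of edges in a graph without short cycles. It is $\Theta(t)$ for $r\le3$, $\Theta(t^{2/3})$ for $4\le r\le7$, $\Theta(t^{3/5})$ for $8\le r\le11$, and $\Theta(t^{4/7})$ for $12\le r\le15$. The continuation of this pattern is equivalent to the Erd\H{o}s girth conjecture. The improvement stops at $\Theta(\sqrt t)$, which is reached once $r\ge4\log_2t$: we construct assignments that lose a factor $\Omega(\sqrt t)$ and resist every coalition containing at most an $\varepsilon$ fraction of the agents, where $\varepsilon>0$ depends only on $t$ and the degree. If coalitions are unrestricted, the price of anarchy is $O(1)$.
\end{abstract}

\section{Introduction}

Schelling's model \cite{Sch} explains how mild preferences for similar neighbors can segregate a city. One may ask conversely whether a preference for diverse neighbors makes a city diverse. Li, Narayanan, Opatrny and Xu \cite{LNOX} studied this question for swap games, in which agents of $t$ types fill the vertices of a graph and two agents trade places when both gain. Their \emph{variety-seeking} agents want as many other types as possible among their neighbors. The average utility of these agents is called the \emph{neighborhood variety}.

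For this measure their answer is negative. Even for \emph{equitable} agents, whose type sizes differ by at most one, the price of anarchy (PoA) is asymptotically $t$, and this is attained on regular graphs \cite[Theorem 4.1]{LNOX}. In their worst equilibrium a typical agent sees one other type, although every agent could see all of them.

Since this bound is tight, it can only be improved by changing the game, and \cite{LNOX} suggests examining other swap rules. We keep the utilities and the requirement that everyone who moves must gain, but allow up to $r$ agents to move together. A small example shows why this can help. Suppose that one region is a checkerboard of types $1,2$ and another is a checkerboard of types $3,4$. No swap between the regions is profitable. However, if two adjacent agents of the first region trade places with two adjacent agents of the second, then all four raise their utility from $1$ to $2$.

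\subsection{Our results}

We consider $n$ equitable agents of $t\ge3$ types on connected $\delta$-regular graphs with $\delta\ge3$. Let $\mu=\min\{\delta,t\}$, and let $\poa_r$ be the price of anarchy for neighborhood variety when at most $r$ agents move together. Let $\ex_g(m)$ be the maximum number of edges in a loopless multigraph on $m$ vertices with no cycle of length at most $g$, and define
\begin{equation}\label{eq:sigma}
 \sigma_r(t)=\min\{m:\ m\cdot\ex_{\lfloor r/2\rfloor}(m)\ge t\}.
\end{equation}

(1) For every fixed $r\ge2$, we prove that $\poa_r=\Theta(\max\{1,\mu/\sigma_r(t)\})$ (Theorem~\ref{thm:main}). For general $r$, our upper and lower bounds differ by a factor $O(r)$.

(2) For $\delta\ge t$, fixed $\ell\ge1$ and $4\ell\le r\le4\ell+3$, this gives $\poa_r=O(t^{(\ell+1)/(2\ell+1)})$. This bound is tight if and only if the Erd\H{o}s girth conjecture holds for $\ell$. In particular, it is tight for $\ell=1,2,3,5$ (Corollary~\ref{cor:girth}).

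(3) For every finite $r\ge4\log_2t$, we prove that $\poa_r=\Theta(\max\{1,\mu/\sqrt t\})$ with absolute constants. The lower bound persists for coalitions of up to $\varepsilon n$ agents, where $\varepsilon=\varepsilon(\delta,t)>0$. For unrestricted coalitions the PoA is at most an absolute constant (Theorem~\ref{thm:barrier}).

(4) Regularity and the choice of utility both matter. On arbitrary graphs the factor $t$ survives all coalitions. Under the other two utility functions of \cite{LNOX}, a factor $\Omega(\mu)$ survives all coalitions even on regular graphs (Section~\ref{sec:limits}).

We do not know whether every instance has an assignment that is stable against coalitions of a given size $r\ge3$. Our bounds do not depend on this. They also hold when coalitions are only allowed to make moves that raise the social welfare, and in that game an equilibrium always exists.

The connection with short cycles arises as follows. Regard each possible utility as a node, and each pair of adjacent agents as a link between their two utilities. If pairs from regions with unrelated types form a cycle of length $j$, then $j$ simultaneous swaps benefit all $2j$ agents. In an assignment with variety $s$, there are about $s$ nodes and about $t/s$ mutually unrelated pairs, so stability requires roughly $t/s\le\ex_{\lfloor r/2\rfloor}(s)$. Our main construction shows that this is the only obstruction for fixed $r$: it turns any graph without short cycles into an equilibrium.

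\subsection{Related work}

Swap games with similarity-seeking agents were studied in \cite{CLM,AEGV,BBLM1}, and with single-peaked utilities in \cite{BBLM2}. Diversity-seeking jump games, in which agents move to empty vertices, appear in \cite{NSV}. Narayanan et al.\ \cite{NOTV} considered the variety-seeking utility in jump games, and found that the PoA for social welfare is again $\Theta(t)$ for types of equal size. B\"ohm et al.\ \cite{BBBFK} use the number of distinct types as a preference in housing allocation. The stability notions in these works concern single agents or pairs. We know of no earlier bound for coalitions in the variety-seeking swap game, other than the upper bound $t$ inherited from \cite{LNOX}.

Two ideas of \cite{LNOX} are our starting point. Their Lemma 3.3 shows that two variety-seeking agents swap only if their utilities are equal, and their Lemma 3.5 counts the types that can coexist at one utility value. We extend this reasoning from single agents to edges.

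Strong equilibria are due to Aumann \cite{Aum}, and the PoA against coalitions of bounded size to Andelman, Feldman and Mansour \cite{AFM}. Gourv\`es and Monnot \cite{GM} studied these notions for the max-cut game. Graphs of large girth are a familiar source of lower bounds for local search with multiple exchanges \cite{HS,FM}. In our setting it is the graph of utility values that must have large girth, and its density determines the answer. We also use random lifts of graphs \cite{AL}, with a standard first-moment estimate.

\subsection{Organization of paper}

Section~\ref{sec:prelim} contains the definitions. Section~\ref{sec:moves} finds improving moves in assignments of low variety. Section~\ref{sec:eff} constructs inefficient equilibria and proves the main bounds. Section~\ref{sec:special} derives explicit exponents and examines our assumptions, and Section~\ref{sec:concl} lists open questions.

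\section{Preliminaries}\label{sec:prelim}

Unless stated otherwise, $G=(V,E)$ is a connected simple $\delta$-regular graph on $n\ge t$ vertices, where $\delta,t\ge3$, and $\mu=\min\{\delta,t\}$. We write $N(v)$ for the neighborhood of $v$, and $N[v]=N(v)\cup\{v\}$. There are $n$ equitable agents of $t$ types, so each type has at most $2n/t$ agents. An \emph{assignment} $L$ places one agent on each vertex, and $\tau(v)$ denotes the type placed on $v$. An edge is \emph{colorful} if its ends have different types, and \emph{monochromatic} otherwise.

\subsection{Utility function and diversity measure}

Let $S(v)$ be the set of types on $N[v]$. The variety-seeking utility of the agent on $v$, called $U_\tau$ in \cite{LNOX}, is
\[
 U(v)=|S(v)|-1\le\min\{\delta,t-1\}.
\]
The \emph{social welfare} is $\sw(L)=\sum_vU(v)$, and the \emph{neighborhood variety} is $\nv(L)=\sw(L)/n$. We denote by $L^*$ an assignment that maximizes $\nv$.

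\begin{observation}\label{obs:opt}
We have $\nv(L^*)\le\mu$. If all types have the same size and $\mu\ge8$, then $\nv(L^*)\ge\mu/2$.
\end{observation}

\begin{proof}
The first claim is immediate. In a uniformly random assignment, a given type is missing from $N[v]$ with probability at most $(1-1/t)^{\delta+1}\le e^{-\mu/t}$. Thus the expected utility on $v$ is at least $t(1-e^{-\mu/t})-1\ge(1-1/e)\mu-1\ge\mu/2$.
\end{proof}

\subsection{Coalitions and price of anarchy}

Let $r\ge2$. In an \emph{$r$-move}, a nonempty set of at most $r$ agents permute their locations, so that each of them changes location and has strictly larger utility in the resulting assignment. An \emph{$r$-equilibrium} is an assignment with no $r$-move. The equilibria of \cite{LNOX} are the $2$-equilibria. The number $r$ is finite, except where we write $r=\infty$ to allow coalitions of any size.

A \emph{weak $r$-equilibrium} is an assignment with no $r$-move that increases $\sw$. Every $r$-equilibrium is a weak $r$-equilibrium. From any assignment, a weak $r$-equilibrium is reached after at most $n\mu$ moves that increase $\sw$.

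Let $\poa_r(\delta,t)$ be the supremum of $\nv(L^*)/\nv(L)$ over all instances with parameters $\delta,t$ and all their $r$-equilibria $L$. Define $\poa^{\rm w}_r(\delta,t)$ in the same way with weak $r$-equilibria. Then $\poa_r\le\poa_r^{\rm w}$. We prove lower bounds for the former and upper bounds for the latter, so all our bounds apply to both.

The following is Observation 1(2) of \cite{LNOX}, adapted to weak equilibria.

\begin{observation}\label{obs:third}
Every weak $r$-equilibrium $L$ satisfies $\nv(L)\ge1/3$.
\end{observation}

\begin{proof}
Two agents of different types with utility $0$ both gain by swapping. No other set $S(x)$ loses a type, because a neighbor of either agent has that agent's type itself. So the swap increases $\sw$. Hence all agents of utility $0$ in $L$ have the same type, and there are at most $2n/t\le2n/3$ of them.
\end{proof}

\subsection{Tools from graph theory}

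Two parallel edges count as a cycle of length $2$. Thus $\ex_1(2)=\infty$, which gives $\sigma_2(t)=\sigma_3(t)=2$, while for $g\ge2$ the function $\ex_g$ concerns simple graphs. We always have $\sigma_r(t)\ge2$. Adding a pendant vertex shows that $\ex_g(m+1)\ge\ex_g(m)+1$. Passing to a largest bipartite subgraph shows that
\begin{equation}\label{eq:odd}
 \ex_{2\ell}(m)/2\le\ex_{2\ell+1}(m)\le\ex_{2\ell}(m).
\end{equation}
The Moore bound (see \cite{AHL}) gives, for all $\ell,m\ge1$,
\begin{equation}\label{eq:moore}
 \ex_{2\ell}(m)\le m^{1+1/\ell}+m.
\end{equation}
The \emph{girth conjecture} of Erd\H{o}s \cite{Erd} for a given $\ell$ states that $\ex_{2\ell}(m)=\Omega(m^{1+1/\ell})$. It is known for $\ell=1,2,3,5$; see \cite{Ben,FS}. For every fixed $\ell\ge2$, Lazebnik, Ustimenko and Woldar \cite{LUW} proved that $\ex_{2\ell}(m)=\Omega(m^{1+2/(3\ell-2)})$.

We use two further standard results \cite{AS}. By Tur\'an's theorem, a graph with $M$ vertices and average degree $d$ has an independent set of size at least $M/(d+1)$. The local lemma concerns finitely many events of probability at most $p$, each mutually independent of all but at most $d$ others. If $ep(d+1)\le1$, then with positive probability none of them occurs.

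\section{Existence of improving moves}\label{sec:moves}

Fix an assignment $L$, and let $s=\nv(L)+1$, which is the average of $|S(v)|$. We say that $v$ is \emph{critical for $x$} if $v\in N[x]$ and no other vertex of $N[x]$ has type $\tau(v)$. At most $|S(x)|$ vertices are critical for $x$, so there are at most $ns$ such pairs $(v,x)$. A vertex $v$ is \emph{good} if
\[
 |S(v)|\le20s,\qquad \sum_{x\in N(v)}|S(x)|\le20s\delta,\qquad
 v\text{ is critical for at most }20s\text{ vertices}.
\]
An edge is \emph{good} if both its ends are good and neither is critical for the other. For a good vertex $v$, let
\[
 B(v)=S(v)\cup\{a:\ a\in S(x)\text{ for at least }\delta/2\text{ vertices }x\in N(v)\}.
\]
The first two conditions give $|B(v)|\le60s$. A good edge $uv$ \emph{blocks} an edge $f$ if the type of some end of $f$ belongs to $B(u)\cup B(v)$.

\begin{lemma}\label{lem:family}
If $s\le\delta/2000$, there is a set $F$ of at least $t/(1920s)$ good edges, none of which blocks another.
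\end{lemma}

\begin{proof}
By Markov's inequality and regularity, each of the three conditions fails for at most $n/20$ vertices. These vertices meet at most $3n\delta/20=0.3|E|$ edges. At most $ns\le|E|/1000$ edges have one end critical for the other. Hence at least $|E|/2$ edges are good.

Each type occurs at an end of at most $2n\delta/t=4|E|/t$ edges. So a good edge blocks at most $D=480s|E|/t$ edges, including itself. Join two distinct good edges if either blocks the other. The resulting graph has average degree at most $2(D-1)$. By Tur\'an's theorem it has an independent set of size at least $(|E|/2)/(2D)=t/(1920s)$.
\end{proof}

\begin{theorem}\label{thm:move}
If $\nv(L)+1\le\min\{\delta,\sigma_r(t)\}/2000$, then $L$ has an $r$-move that consists of at most $\lfloor r/2\rfloor$ simultaneous swaps and increases $\sw$ by at least $\delta/2$.
\end{theorem}

\begin{proof}
Let $g=\lfloor r/2\rfloor$ and $m=\lfloor20s\rfloor$. Since $\sigma_r(t)\ge2000$, we have $g\ge2$. Take $F$ from Lemma~\ref{lem:family}. We first claim that
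\begin{equation}\label{eq:F}
 |F|>\ex_g(m)+2m.
\end{equation}
Otherwise $|F|\le\ex_g(3m)\le\ex_g(m')$ for $m'=\lceil1920s\rceil$. Then $m'\ex_g(m')\ge t$, so $\sigma_r(t)\le m'<2000s$, contrary to the hypothesis.

The utilities on good vertices lie in $\{0,\dots,m-1\}$. Also, if $u$ and $v$ are ends of different edges of $F$, then $\tau(u)\notin B(v)$. In particular $\tau(u)\notin S(v)$, and so $u\notin N[v]$. We find a move on a vertex set $C$ in two cases.

\medskip\noindent
\emph{Case 1: $F$ has more than $m$ monochromatic edges.} Choose one end of each. Two chosen vertices $u,v$ have the same utility. Swap their agents, and let $C=\{u,v\}$. The set $S(u)$ keeps $\tau(u)$, which is still on the other end of the monochromatic edge, and it gains $\tau(v)$. The same holds with $u$ and $v$ exchanged, so both agents gain.

\medskip\noindent
\emph{Case 2: $F$ has at most $m$ monochromatic edges.} By \eqref{eq:F}, it has more than $\ex_g(m)+m$ colorful edges. Form a multigraph on $\{0,\dots,m-1\}$ with an edge $\{U(u),U(v)\}$ for each colorful $uv\in F$. Either it has two loops at the same node, or it has more than $\ex_g(m)$ non-loop edges and thus a cycle of length between $2$ and $g$. In both situations there are $j\in\{2,\dots,g\}$ and distinct colorful edges $u_iv_i\in F$, indexed by $i\in\mathbb Z_j$, such that
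\[
 U(v_i)=U(u_{i+1})\quad\text{for all }i.
\]
Let $C$ be the set of their $2j\le r$ ends, whose types are all distinct. Swap the agents on $v_i$ and $u_{i+1}$ simultaneously for all $i$.

We have $N[u_i]\cap C=\{u_i,v_i\}$. These two vertices receive two distinct types outside $S(u_i)$. Since $v_i$ is not critical for $u_i$, the type $\tau(v_i)$ remains on a third vertex of $N[u_i]$. So $S(u_i)$ gains two types and loses at most one. The same is true of $S(v_i)$. Every agent moves between two vertices whose old utilities are equal, so every agent gains.

\medskip
It remains to estimate the welfare. In both cases the types on $C$ are distinct, and each $v\in C$ is good and receives a type $\tau'(v)\notin B(v)$. For any vertex $x$, the set $S(x)$ can therefore lose a type only through a vertex of $C$ that is critical for $x$. The total loss is thus at most $20s|C|$. On the other hand, for each $v\in C$, the type $\tau'(v)$ is new to $S(x)$ for more than $\delta/2$ neighbors $x$ of $v$. The types $\tau'(v)$ are distinct, so no gain is counted twice. Hence $\sw$ increases by at least $|C|(\delta/2-20s)\ge\delta/2$.
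\end{proof}

Unrestricted coalitions can do more, by reshuffling a large part of the graph.

\begin{theorem}\label{thm:all}
Every weak $\infty$-equilibrium $L$ satisfies $\nv(L)\ge\mu/10^4$.
\end{theorem}

\begin{proof}
Suppose that $\nv(L)<\mu/10^4$. Then $\mu>3000$ by Observation~\ref{obs:third}. Fewer than $n/10$ vertices have utility above $\mu/1000$, so the other vertices span at least $0.4n\delta$ edges. From the subgraph they induce, repeatedly delete a vertex of degree less than $\delta/5$. The remaining set $X$ spans at least $0.2n\delta$ edges. Hence $|X|\ge0.4n$, and every vertex of $X$ has at least $\delta/5$ neighbors in $X$.

Let $b=\lfloor\mu/10\rfloor\ge\mu/11$ and $p=\lfloor|X|/b\rfloor\ge\lfloor4n/t\rfloor\ge2n/t$. Sort $X$ by type and deal its vertices cyclically into $p$ blocks. Each block has between $b$ and $2b$ vertices, all of different types. Permute the agents in each block uniformly at random, independently for different blocks.

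Fix $v\in X$. From each block that contains $j$ neighbors of $v$, select $\lceil j/2\rceil$ of them. This selects $d\ge\delta/10$ neighbors in total. Let $A_v$ be the event that they receive at most $\mu/500$ different types. Reveal their agents one by one. At each step at least $b/2\ge\mu/22$ agents of the current block are unrevealed. So, as long as at most $\mu/500$ types have appeared, the next type is a repetition with conditional probability at most $22/500<1/20$. The event $A_v$ requires at least $d-\mu/500\ge d/2$ such repetitions. Therefore
\[
 \Pr[A_v]\le2^d\,20^{-d/2}=5^{-d/2}\le5^{-\delta/20}.
\]
Each event depends on at most $\delta$ blocks, and each block affects at most $2b\delta\le\delta^2$ events. Since $e\,5^{-\delta/20}(\delta^3+1)\le1$ for $\delta>3000$, the local lemma gives an outcome in which no $A_v$ occurs.

In this outcome every agent on $X$ has utility greater than $\mu/500-1>\mu/1000$, so all of them gain. The new welfare exceeds $0.4n\mu/1000>\sw(L)$. Thus the agents that change location make a move that increases $\sw$, a contradiction.
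\end{proof}

\section{Efficiency at equilibrium}\label{sec:eff}

We begin with a graph $R$ on which every agent has the largest possible utility. Let $h=\lfloor t/2\rfloor$. If $\delta\le t-1$, let $D$ be a set of $\delta$ elements of $\{1,\dots,t-1\}$ that contains $1,2,h$. Otherwise, let $D$ consist of the first $\delta$ positive integers not divisible by $t$. The graph $R$ has vertices $x_i,y_i$ for $i\in\mathbb Z_{\delta t}$, and edges $x_iy_{i+d}$ for $d\in D$. It is simple, bipartite and $\delta$-regular, and it is connected because $1,2\in D$. Number the types $0,\dots,t-1$, and place type $i\bmod t$ on $x_i$ and $y_i$. Then each type has $2\delta$ agents, every edge is colorful, and every agent has utility $\min\{\delta,t-1\}$. In particular, $\poa_r(\delta,t)$ is defined and is at least $1$.

Our inefficient equilibria consist of $q$ bipartite pieces, held together by a copy of $R$. Each side of each piece has a prescribed utility. Indices of sides are taken modulo $2q$, and $j^*=j+q$ denotes the side opposite to $j$.

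Consider a connected $\delta$-regular graph with an assignment in which all types have the same size. We call it a \emph{layered instance with levels $\lambda_1,\dots,\lambda_{2q}$} if its vertices can be partitioned into a set $Z$ and \emph{sides} $V_1,\dots,V_{2q}$ so that the following hold.
\begin{itemize}
\item[(L1)] Agents on $Z$ have utility $\min\{\delta,t-1\}$, and agents on $V_j$ have utility $\lambda_j$.
\item[(L2)] Every edge is colorful.
\item[(L3)] If $v\in V_j$, then $N(v)\subseteq V_{j^*}\cup Z$, and every type that occurs on $V_{j^*}$ occurs on $N(v)$.
\end{itemize}

\begin{lemma}\label{lem:build}
Let $q\ge2$ and $w=t/(2q)$, and suppose that $w\ge20$ and $\delta\ge8w$. For any integers $\lambda_1,\dots,\lambda_{2q}\in[1.6w,1.9w]$, there is a layered instance with these levels and with $\nv\le2w$.
\end{lemma}

\begin{proof}
\emph{Distributing the types.} All sides will have the same size, but $V_j$ must contain exactly $\lambda_{j^*}$ types. We arrange this by letting each side borrow types from the next one.

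Let $b_j=\lfloor jw\rfloor$, and partition the types into the intervals $K_j=\{b_{j-1},\dots,b_j-1\}$ for $1\le j\le2q$. Then $w-1<|K_j|<w+1$. Put
\[
 p_j=\lambda_{j^*}-|K_j|,\qquad \beta_j=w/8+(jw-b_j),
\]
and note that the second formula gives $\beta_0=\beta_{2q}$. Since $w\ge20$, we have
\[
 w/2\le p_j\le w-1<|K_{j+1}|,\qquad w/8\le\beta_j\le w/4,\qquad 1/8\le\beta_j/p_j\le1/2.
\]
Take $k$ agents of each type. For each of the first $p_j$ types of $K_{j+1}$, give a fraction $\beta_j/p_j$ of its agents to $V_j$. Give all remaining agents with types in $K_{j+1}$ to $V_{j+1}$. All these fractions are rational, so there are arbitrarily large $k$ for which these numbers of agents, and also $kw/\delta$, are integers. We obtain
\[
 |V_j|=k\,(|K_j|-\beta_{j-1}+\beta_j)=kw.
\]
The set $P_j$ of types on $V_j$ has size $\lambda_{j^*}$ and satisfies $K_j\subseteq P_j\subseteq K_j\cup K_{j+1}$. As $q\ge2$, the sets $P_j$ and $P_{j^*}$ are disjoint.

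\emph{Adding edges.} Each type in $P_j$ has at least $k/8\ge kw/\delta$ agents on $V_j$, and $|P_j|\le\delta$. So we can split $V_j$ into $kw/\delta$ groups of size $\delta$, each containing every type in $P_j$. For $j\le q$, pair the groups of $V_j$ with those of $V_{j^*}$, and put a copy of $K_{\delta,\delta}$ on each pair. Add a disjoint copy of $R$, with its agents, on a vertex set $Z$. Now (L1)--(L3) hold, and each type has $k+2\delta$ agents. The graph is $\delta$-regular and bipartite, with $V_1,\dots,V_q$ and the vertices $x_i$ on the left.

\emph{Making the graph connected.} Let $uv$ and $u'v'$ be edges in different components, with $u,u'$ on the left, $\tau(u)=\tau(u')$ and $\tau(v)=\tau(v')$. A \emph{switch} replaces them by $uv'$ and $u'v$. The graph stays simple, regular and bipartite, and the types in each neighborhood are unchanged. A regular bipartite graph of degree at least $2$ has no bridge, so a switch merges the two components.

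For each $j\le q$, first use switches to merge all components in $V_j\cup V_{j^*}$. This is possible because each of them has an edge for every pair of types in $P_j\times P_{j^*}$. Next let $c_j=b_{j-1}+1\in K_j$. Since $qw=t/2$, we have
\[
 b_{j+q-1}\le b_{j-1}+h+1=c_j+h<b_j+h\le b_{j+q},
\]
so $c_j+h\in K_{j^*}$. We may therefore switch the edge $x_{c_j}y_{c_j+h}$ of $R$ with an edge between $V_j$ and $V_{j^*}$. Different values of $j$ use different edges of $R$. The resulting graph is connected and still satisfies (L1)--(L3).

Finally, $|Z|$ does not depend on $k$, so $\nv\le1.9w+t|Z|/n\le2w$ for large $k$.
\end{proof}

Given a move in a layered instance, call $v\in V_j$ a \emph{host} if it receives an agent from outside $V_j$.

\begin{lemma}\label{lem:host}
Every move in a layered instance has the following properties.

(1) No agent on $Z$ moves, and the number of agents that leave $V_j$ equals the number of hosts in $V_j$.

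(2) If an agent moves from $V_i$ to $v\in V_j$, where possibly $i=j$, then $v$ is adjacent to at least $\lambda_i-\lambda_j+1$ hosts in $V_{j^*}$.

(3) There is at least one host.
\end{lemma}

\begin{proof}
(1) Agents on $Z$ cannot gain, and a move is a permutation.

(2) By (L1) and (L2), exactly $\lambda_j$ types occur on $N(v)$ before the move. After it, a neighbor of $v$ that is not a host either lies in $Z$ or holds an agent from $V_{j^*}$. By (1) and (L3), its type is one of these $\lambda_j$ types. So the new utility on $v$ is at most $\lambda_j$ plus the number of adjacent hosts, and it must exceed $\lambda_i$.

(3) Apply (2) to a moving agent of largest initial utility.
\end{proof}

\subsection{Small coalitions}

\begin{theorem}\label{thm:main}
For all $r\ge2$ and $\delta,t\ge3$, with $\sigma=\sigma_r(t)$ as in \eqref{eq:sigma},
\[
 \max\Big\{1,\frac{\mu}{160\,r\sigma}\Big\}\le\poa_r(\delta,t)\le\poa_r^{\rm w}(\delta,t)\le8000\max\Big\{1,\frac{\mu}{\sigma}\Big\}.
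\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $L$ be a weak $r$-equilibrium. Observation~\ref{obs:third} and Theorem~\ref{thm:move} give
\[
 \nv(L)\ge(\nv(L)+1)/4>\min\{\delta,\sigma\}/8000.
\]
The bound follows from $\nv(L^*)\le\mu\le\delta$.

\emph{Lower bound.} We may assume that $\mu\ge160r\sigma$. Let $g=\lfloor r/2\rfloor$, $q=\lfloor t/(20r\sigma)\rfloor$ and $w=t/(2q)$. Then $q\ge8$ and $10r\sigma\le w\le20r\sigma$, so $w\ge20$ and $\delta\ge8w$.

Since $q\le t/\sigma\le\ex_g(\sigma)$, there is a loopless multigraph $H$ on $\{0,\dots,\sigma-1\}$ with exactly $q$ edges and no cycle of length at most $g$. For $j\le q$, denote the two ends of its $j$-th edge by $a_j$ and $a_{j^*}$. Set
\[
 \lambda_j=\lceil1.6w\rceil+ra_j\qquad(1\le j\le2q).
\]
These levels are at most $1.6w+r\sigma\le1.7w$. Lemma~\ref{lem:build} gives a layered instance whose assignment $L$ has $\nv(L)\le40r\sigma$. By Observation~\ref{obs:opt}, it suffices to prove that $L$ is an $r$-equilibrium.

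Suppose that there is an $r$-move. A vertex involved in it is adjacent to at most $r-1$ hosts, and distinct levels differ by at least $r$. By Lemma~\ref{lem:host}(2), no agent moves to a side of lower level. As the move is a permutation, no agent moves to a side of higher level either.

Call a side \emph{active} if it contains a host. There is an active side by Lemma~\ref{lem:host}(3). If $V_j$ is active, then so is $V_{j^*}$, by Lemma~\ref{lem:host}(2) with equal levels. Let $H'$ be the nonempty subgraph of $H$ formed by the edges whose two sides are active.

A host in an active side $V_j$ receives an agent from a side $V_i$ with $i\ne j$ and $a_i=a_j$. This side is active by Lemma~\ref{lem:host}(1). Moreover $i\ne j^*$, because $H$ has no loops. Hence at least two edges of $H'$ meet at $a_j$. So $H'$ has minimum degree at least $2$ and contains a cycle, which must have at least $g+1$ edges. Each of these edges accounts for two active sides. The move therefore involves at least $2g+2>r$ agents, a contradiction.
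\end{proof}

\subsection{Large coalitions}

The preceding construction separates the levels by $r$, which is wasteful for large $r$. We can use a constant separation if small sets of vertices span few edges.

\begin{lemma}\label{lem:lift}
Given a layered instance with $\delta\ge4$, there are $\varepsilon>0$ and arbitrarily large layered instances, with the same $\delta$, $t$, levels and $\nv$, in which every set of $a$ vertices with $1\le a\le\varepsilon n$ spans fewer than $2a$ edges.
\end{lemma}

\begin{proof}
Let the given graph $G_0$ have $n_0$ vertices. Replace each vertex by $M$ copies, and each edge by an independent uniformly random perfect matching between the corresponding copies. Copies inherit their type and their part of the partition.

Let $1\le a\le M/(18n_0)$. Any $2a$ given pairs of vertices are all edges with probability at most $(M-2a)^{-2a}\le(2/M)^{2a}$. So the probability that some $a$ vertices span at least $2a$ edges is at most
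\[
 \Big(\frac{en_0M}{a}\Big)^a\Big(\frac{ea}{4}\Big)^{2a}\Big(\frac2M\Big)^{2a}
 =\Big(\frac{e^3n_0a}{4M}\Big)^a\le3^{-a}.
\]
These probabilities sum to at most $1/2$. Fix an outcome with no such set, and let $G$ be one of its components, with $n$ vertices.

Since $G_0$ is connected, $G$ contains equally many copies of every vertex of $G_0$. Each neighborhood in $G$ projects bijectively onto a neighborhood in $G_0$. Thus $G$ is a layered instance with the same parameters and the same $\nv$. It has $\delta n/2\ge2n$ edges, so $n>M/(18n_0)$, which tends to infinity with $M$. Since also $n\le n_0M$, we can take $\varepsilon=1/(18n_0^2)$.
\end{proof}

\begin{theorem}\label{thm:barrier}
Let $\delta,t\ge3$.

(1) If $\mu\ge80\sqrt t$, there are $\varepsilon=\varepsilon(\delta,t)>0$ and instances with arbitrarily large $n$ that have an $\lfloor\varepsilon n\rfloor$-equilibrium $L$ with $\nv(L)\le20\sqrt t$, while $\nv(L^*)\ge\mu/2$.

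(2) For every finite $r\ge2$, we have $\poa_r(\delta,t)\ge\max\{1,\mu/(80\sqrt t)\}$. If $r\ge4\log_2t$, then $\poa_r^{\rm w}(\delta,t)\le18000\max\{1,\mu/\sqrt t\}$.

(3) $\poa_\infty^{\rm w}(\delta,t)\le10^4$.
\end{theorem}

\begin{proof}
(1) The assumption implies $t\ge6400$. Let $q=\lfloor\sqrt t/10\rfloor\ge8$ and $w=t/(2q)$. Then $5\sqrt t\le w\le10\sqrt t$, so $w\ge20$ and $\delta\ge8w$. For $1\le j\le q$, set
\[
 \lambda_j=\lceil1.6w\rceil+10(j-1),\qquad\lambda_{j^*}=\lambda_j+5.
\]
These levels are at most $1.6w+10q\le1.8w$, and any two of them differ by at least $5$. Apply Lemmas~\ref{lem:build} and~\ref{lem:lift}. The resulting assignments have $\nv(L)\le20\sqrt t$, and $\nv(L^*)\ge\mu/2$ by Observation~\ref{obs:opt}.

Suppose that there is a move of at most $\varepsilon n$ agents. Let $j\le q$ be the least index such that $V_j\cup V_{j^*}$ contains a host. Sides of level below $\lambda_j$ have no hosts, so no agent leaves them. Let $X$ and $Y$ be the sets of hosts in $V_j$ and $V_{j^*}$, respectively.

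Every vertex of $X$ receives an agent from a side of level at least $\lambda_j+5$. By Lemma~\ref{lem:host}(2), it has at least $6$ neighbors in $Y$. Exactly $|X|$ agents leave $V_j$, so at most $|X|$ vertices of $Y$ receive an agent from $V_j$. Let $Y'$ be the set of the other vertices of $Y$. Each of them receives an agent from a side of level at least $\lambda_{j^*}+5$, and so has at least $6$ neighbors in $X$. The number of edges between $X$ and $Y$ is therefore at least
\[
 6\max\{|X|,|Y'|\}\ge2\,(2|X|+|Y'|)\ge2\,|X\cup Y|.
\]
Since $1\le|X\cup Y|\le\varepsilon n$, this contradicts Lemma~\ref{lem:lift}.

(2) The lower bound is trivial if $\mu<80\sqrt t$. Otherwise it follows from (1) by taking $n\ge r/\varepsilon$.

Now let $r\ge4\log_2t$ and $\sigma=\sigma_r(t)$. Then $\ell=\lfloor r/4\rfloor\ge\frac12\log_2t$ and $\lfloor r/2\rfloor\ge2\ell$. If $\sigma\le t$, then $\sigma^{1/\ell}\le4$, and \eqref{eq:moore} gives $t\le\sigma\ex_{2\ell}(\sigma)\le5\sigma^2$. So in any case $\sigma\ge\sqrt{t/5}$. The upper bound follows from Theorem~\ref{thm:main}, as $8000\sqrt5<18000$.

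(3) Combine Theorem~\ref{thm:all} with Observation~\ref{obs:opt}.
\end{proof}

\section{Large degrees, irregular graphs, other utilities}\label{sec:special}

\subsection{Regular graphs of degree at least $t$}

When $\delta\ge t$, the order of the PoA depends only on $r$ and $t$ in the ranges listed in Table~\ref{tab:main}. The first column follows from Theorem~\ref{thm:main} with $\sigma=2$, and the last two from Theorem~\ref{thm:barrier}. The others follow from the next corollary.

\begin{table}[ht]
\centering
\caption{The PoA for equitable agents on regular graphs of degree $\delta\ge t$. All entries are tight up to absolute constant factors, and none relies on a conjecture.}\label{tab:main}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
$r$ & $2$--$3$ & $4$--$7$ & $8$--$11$ & $12$--$15$ & $20$--$23$ & $4\log_2t\le r<\infty$ & $\infty$\\
\hline
$\poa_r$ & $t$ & $t^{2/3}$ & $t^{3/5}$ & $t^{4/7}$ & $t^{6/11}$ & $t^{1/2}$ & $1$\\
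\hline
\end{tabular}
\end{table}

\begin{corollary}\label{cor:girth}
Fix $\ell\ge1$ and $r\in\{4\ell,\dots,4\ell+3\}$, and let $\delta=\delta(t)\ge t$. As $t\to\infty$, the following hold.

(1) $\poa_r(\delta,t)=O(t^{(\ell+1)/(2\ell+1)})$.

(2) $\poa_r(\delta,t)=\Theta(t^{(\ell+1)/(2\ell+1)})$ if and only if the girth conjecture holds for $\ell$.

(3) If $\ell\ge2$, then $\poa_r(\delta,t)=\Omega(t^{1/2+1/(6\ell-2)})$.
\end{corollary}

\begin{proof}
Let $g=\lfloor r/2\rfloor\in\{2\ell,2\ell+1\}$ and $\sigma=\sigma_r(t)$. By \eqref{eq:odd} and \eqref{eq:moore}, we have $t\le2\sigma^{2+1/\ell}$. Part (1) now follows from Theorem~\ref{thm:main}.

If $\ex_{2\ell}(m)=\Omega(m^{1+\gamma})$, then \eqref{eq:odd} gives $\sigma=O(t^{1/(2+\gamma)})$. By Theorem~\ref{thm:main}, $\poa_r(\delta,t)=\Omega(t^{(1+\gamma)/(2+\gamma)})$. Taking $\gamma=1/\ell$ proves the ``if'' direction of (2). Taking $\gamma=2/(3\ell-2)$, as \cite{LUW} permits, proves (3).

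Conversely, suppose that $\poa_r(\delta,t)=\Omega(t^{(\ell+1)/(2\ell+1)})$. By the upper bound of Theorem~\ref{thm:main}, there is a constant $c$ with $\sigma_r(t)\le ct^{\ell/(2\ell+1)}$ for all large $t$. Given a large $m$, let $t=\lfloor(m/c)^{2+1/\ell}\rfloor$. Then $\sigma_r(t)\le m$, so $\ex_{2\ell}(m)\ge\ex_g(m)\ge t/m=\Omega(m^{1+1/\ell})$.
\end{proof}

Parts (1) and (3) bound the exponent on both sides by $1/2+\Theta(1/r)$. In particular, no fixed coalition size attains the order $\sqrt t$.

\subsection{Where coalitions do not help}\label{sec:limits}

On irregular graphs, the factor $t$ of \cite{LNOX} is asymptotically tight even for $r=\infty$. Take $K_{t,n-t}$ with $k>t$ agents of each type, and fill the small part with agents of a single type. These agents have utility $t-1$ and never move. Every other agent has the same utility on all vertices of the large part, so there is no move. The welfare is $(t+k)(t-1)$. Placing one agent of each type on the small part gives welfare $kt(t-1)$. The ratio $kt/(k+t)$ tends to $t$ as $k\to\infty$.

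The other two utilities in \cite{LNOX} are $U_\#$, the number of colorful edges at an agent, and $U_b=\min\{1,U_\#\}$. By (L2), every agent in a layered instance has the largest possible value of both, so no coalition can move under either of them. For $\mu\ge640$, the instance in the proof of Theorem~\ref{thm:main} with $r=2$ has $\nv\le160$. Under these utilities, the PoA for neighborhood variety on regular graphs is therefore $\Omega(\mu)$ for all coalition sizes.

\section{Conclusions and Discussion}\label{sec:concl}

For equitable agents on regular graphs of degree at least $t$, two simultaneous swaps already reduce the PoA of the variety-seeking game from order $t$ to order $t^{2/3}$. Larger coalitions bring it down to order $\sqrt t$. To guarantee more, a rule must allow coalitions whose size grows linearly with the population.

Three questions remain. When $r$ grows with $t$ but stays below $4\log_2t$, our bounds may differ by a factor of up to $O(r)$, and we do not know the exact order. We have not optimized $\varepsilon$ in Theorem~\ref{thm:barrier}, and it would be interesting to know how the PoA falls from $\sqrt t$ to a constant as $r/n$ increases. Finally, we do not know whether $r$-equilibria always exist for $r\ge3$ when moves are allowed to lower the social welfare.

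\end{document}
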